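\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{What a generative model gains from being used\\ in a discriminative way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model such as the Naive Bayes can classify without computing the observations' law. We ask whether it can also avoid the cost of learning that law. Suppose that the law of each class is an unknown member of an arbitrary set of densities bounded by $M$. We prove that if any classifier comes within $\varepsilon$ of the Bayes error with $n$ examples per class, then the densities can be estimated to $L^1$ error $O(\varepsilon)$ with $O(n\log(M/\varepsilon))$ examples. No smoothness, convexity or entropy condition is needed, and the factor is optimal in both $M$ and $\varepsilon$. Classification and density estimation therefore have the same minimax exponent in every such model. For a Naive Bayes with $T$ features, each having its own arbitrary family of bounded densities, the factor is only polylogarithmic in $T$. For the homogeneous Naive Bayes, in contrast, the discriminative formula can save a factor proportional to $T$, and no classifier saves more.
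\end{abstract}

\section{Introduction}

Let $x$ be a label in $\Lambda_X=\{\lambda_1,\dots,\lambda_N\}$ and $y$ an observation. A generative model specifies a family $\B$ of possible laws for $y$, and gives each class a prior probability $\pi(i)$ and a law $b_i\in\B$. The generative way of classifying estimates each $b_i$ and applies the Bayes rule. The discriminative way aims directly at $p(x|y)$, or at the decision.

Azeraf, Monfrini and Pieczynski \cite{amp} argue that these words describe how a model is used, and not the model itself. Their example is the Naive Bayes, whose posterior satisfies
\begin{align}
p(x=\lambda_i|y_{1:T})\ \propto\ \pi(i)^{1-T}\prod_{t=1}^T L^{(t)}_{y_t}(i),
\qquad L^{(t)}_{y_t}(i)=p(x=\lambda_i|y_t).
\label{eq_dis}
\end{align}
The observations' law does not appear in (\ref{eq_dis}). They ask whether other generative models can be used in this way, and later give a general formula \cite{amp2}. Such formulas leave a statistical question open: once the model is fixed, how much training data can be saved by not estimating the observations' law? Vapnik's principle \cite{vapnik}, which advises against solving a more general problem as an intermediate step, suggests that the saving may be large.

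Earlier answers concern particular models. Efron \cite{efron} and Ng and Jordan \cite{ng} compare two given procedures. Marron \cite{marron} matches the rates of classification and estimation for smooth densities, with a risk averaged over the priors. Yang \cite{yang} matches the rates of classification and posterior estimation for function classes that satisfy a richness condition. Gerber and Polyanskiy \cite{gp} study the classification of a batch of independent observations. For smooth, discrete and Gaussian families, they show that the shortest possible batch requires enough data to estimate the laws, while longer batches do not. Jia and Polyanskiy \cite{jp} extend the lower bound to convex orthosymmetric sets of Gaussian means. In the other direction, classification is known to be easier than estimation at a fixed distribution \cite[Section 6.7]{dgl}, and under margin conditions that link the two classes \cite{mt,at}. Two general results concern weaker notions of estimation, relative to a hypothesis class: Hopkins et al.\ \cite{hklm} relate PAC learning to estimation of the marginal law, and Casacuberta et al.\ \cite{cas} relate agnostic learning to the generation of indistinguishable data.

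When the observations lie in a finite set $\Omega$, a general bound can be obtained by counting. A deterministic learner with $n$ examples from each of two classes has at most $|\Omega|^{2n}$ decision regions. Yatracos' minimum distance method \cite{yatracos}, applied to these regions, estimates the laws from about $n\log|\Omega|/\varepsilon^2$ examples. The factor $1/\varepsilon^2$ leaves room for classification to have a better exponent than estimation. To our knowledge, whether this can happen was not known for general models.

We make three contributions:
\begin{enumerate}
\item For every model with densities bounded by $M$, the discriminative way saves at most a factor $O(\log(M/\varepsilon))$ in sample size (Proposition \ref{p_main}). This order is optimal (Propositions \ref{p_hom} and \ref{p_sharp}). A similar bound holds for classifiers that obtain only a small fraction of the Bayes advantage (Proposition \ref{p_weak}).
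\item For the Naive Bayes with $T$ features, the first result allows a factor linear in $T$. We reduce it to a polylogarithm, whatever the families chosen for the features (Proposition \ref{p_nb}).
\item For the homogeneous Naive Bayes, which \cite{amp} suggests for texts, a factor linear in $T$ does occur, and it is attained by a classifier of the form (\ref{eq_dis}) (Proposition \ref{p_hom}).
\end{enumerate}
All these results are about minimax risks in a well-specified model. They do not concern computing time.

Section 2 proves the general bound. Section 3 treats the Naive Bayes. Section 4 treats its homogeneous version and the optimality of the bounds. Section 5 concludes, and the appendix justifies two uses of the minimax theorem.

\section{A discriminative classifier as an estimator of the observations' law}

\subsection{Generative and discriminative risks}

Let $(\Omega,\nu)$ be a probability space. A \emph{model} is a nonempty set $\B$ of probability densities with respect to $\nu$. Each class may have any density in $\B$. We take two equiprobable classes, with independent samples $S$ and $S'$ of size $n$ from their densities $b$ and $b'$.

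A \emph{learner} is any measurable function $h(S,S',y)\in[-1,1]$; it answers $\lambda_1$ with probability $(1+h)/2$. This covers every way of training and evaluating (\ref{eq_dis}). Its error is $\frac12-\frac14\E\int h\,(b-b')\,d\nu$, and the Bayes error is $\frac12-\frac14\|b-b'\|_1$. The \emph{discriminative risk} is the minimax excess error
\begin{align*}
D(n)=\inf_h\ \sup_{b,b'\in\B}\ \frac14\,\E\int\big(|b-b'|-h\,(b-b')\big)\,d\nu .
\end{align*}
The \emph{generative risk} is
\begin{align*}
G(n)=\inf_{\hat b}\ \sup_{b\in\B}\ \E\|\hat b-b\|_1 ,
\end{align*}
where $\hat b(S,y)\ge0$ is measurable. Normalizing $\hat b$ into a density at most doubles its loss. Both risks are nonincreasing in $n$.

For any $N$ and any $\pi$, the rule that maximizes $\pi(i)\hat b_i(y)$ has excess error at most $\sum_i\pi(i)\|\hat b_i-b_i\|_1$; see \cite{dgl}. Its worst-case expected excess error can thus be brought down to $G(n)$. In particular,
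\begin{align}
D(n)\le G(n).
\label{eq_plug}
\end{align}
Our aim is to reverse this inequality.

\subsection{Estimating the law from any classifier}

We set $\tau(M)=\sup_{b\in\B}\int(b-M)_+\,d\nu$.

\begin{proposition}\label{p_main}
For every model, all integers $n,K\ge1$, all $M>0$ and all $\gamma\in(0,1)$,
\begin{align}
G(Kn)\le\frac{4D(n)}{(1-\gamma)^2}+\frac M2\,e^{-\gamma^3K/4}+\tau(M).
\label{eq_main}
\end{align}
In particular, if the densities are bounded by $M$ and $\varepsilon\in(0,1)$, then
\begin{align*}
G(Kn)\le5D(n)+\varepsilon\qquad\text{for all }K\ge4000\log(M/\varepsilon).
\end{align*}
\end{proposition}

If $\Omega$ is finite, we can take $\nu$ uniform and $M=|\Omega|$. Then $\log_2M$ is the number of bits in one observation. Unbounded densities are also covered. If $\sup_{b\in\B}\int b^{1+\beta}d\nu<\infty$ for some $\beta>0$, then $\tau(M)=O(M^{-\beta})$. Taking for $M$ a power of $n$ gives, for every $a>0$,
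\begin{align*}
D(n)=O(n^{-a})\quad\Longrightarrow\quad G(n)=O\big((\log n/n)^a\big).
\end{align*}
With (\ref{eq_plug}), this shows that the two problems have the same minimax exponent.

The idea of the proof is that a good learner tells, at most points $y$, which of $b(y)$ and $b'(y)$ is larger. We compare the unknown $b$ with a draw $b'$ from the current posterior, and repeat with fresh data. This acts as a binary search for $b(y)$ at all points at once. We follow the search through the posterior probabilities of the events $\{b(y)>u\}$. The potential used below is the Bhattacharyya parameter, which plays a similar role in the analysis of polar codes \cite{arikan}.

Let $(q_k)$ be a martingale in $[0,1]$ for a filtration $(\F_k)$. Let $q'_{k+1}$ be a copy of $q_{k+1}$ that is independent of it given $\F_k$. We set
\begin{align*}
V_k=2q_k(1-q_k),\qquad
\Delta_k=\E\big[\,|q_{k+1}-q'_{k+1}|\ \big|\ \F_k\big],\qquad
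\gamma_k=\frac{\Delta_k}{V_k},\qquad
\Gamma_k=\sum_{j<k}\gamma_j^2,
\end{align*}
with $\gamma_k=0$ when $V_k=0$. By concavity, $(V_k)$ is a supermartingale.

\begin{lemma}\label{l_mart}
We have $\Delta_k\le V_k$. For all $\theta\ge0$, $\gamma\in(0,1)$ and $K\ge1$,
\begin{align}
\E\big[V_k\one\{\Gamma_k\ge\theta\}\big]&\le\tfrac12e^{-\theta/4},\label{eq_tail}\\
\E V_K&\le\frac1{(1-\gamma)^2K}\sum_{k<K}\E[V_k-\Delta_k]+\tfrac12e^{-\gamma^3K/4}.\label{eq_mart}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\F_k$. Put $A=\sqrt{q_{k+1}(1-q'_{k+1})}$, $A'=\sqrt{q'_{k+1}(1-q_{k+1})}$ and $z=\E\sqrt{V_{k+1}}$. Then $A^2-A'^2=q_{k+1}-q'_{k+1}$ and $\E(A\pm A')^2=V_k\pm z^2$. The Cauchy--Schwarz inequality gives
\begin{align*}
\Delta_k^2\le V_k^2-z^4 .
\end{align*}
Hence $\Delta_k\le V_k$ and $z\le\sqrt{V_k}\,e^{-\gamma_k^2/4}$. So $\sqrt{V_k}\,e^{\Gamma_k/4}$ is a supermartingale. Since $V_0\le\frac12$ and $V_k\le\sqrt{V_k/2}$, we get (\ref{eq_tail}).

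On the event $\{\Gamma_K<\gamma^3K\}$, at least $(1-\gamma)K$ indices $k<K$ satisfy $\gamma_k<\gamma$. The event $\{\gamma_k<\gamma\}$ belongs to $\F_k$, and on it $(1-\gamma)V_k\le V_k-\Delta_k$. Therefore
\begin{align*}
(1-\gamma)K\,\E\big[V_K\one\{\Gamma_K<\gamma^3K\}\big]
&\le\sum_{k<K}\E\big[V_K\one\{\gamma_k<\gamma\}\big]\\
&\le\sum_{k<K}\E\big[V_k\one\{\gamma_k<\gamma\}\big]
\le\frac1{1-\gamma}\sum_{k<K}\E[V_k-\Delta_k].
\end{align*}
Together with (\ref{eq_tail}) for $\theta=\gamma^3K$, this gives (\ref{eq_mart}).
\end{proof}

The next lemma is the Bayesian form of Proposition \ref{p_main}. It replaces $M$ by a function $w$, which will be needed in Section 3. We write $\wedge$ for the minimum.

\begin{lemma}\label{l_bayes}
Let $b$ be drawn from a finitely supported prior on $\B$. Given $b$, let $S_1,\dots,S_K$ be independent samples of size $n$ from $b$. For a measurable $w:\Omega\to[0,\infty)$, let $\hat b=\E[b\wedge w\,|\,S_1,\dots,S_K]$. Then, for all $\gamma\in(0,1)$,
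\begin{align*}
\E\|\hat b-b\|_1\le\frac{4D(n)}{(1-\gamma)^2}+\frac{\|w\|_1}2\,e^{-\gamma^3K/4}+\E\|(b-w)_+\|_1 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\F_k=\sigma(S_1,\dots,S_k)$. For $y\in\Omega$ and $u>0$, we set
\begin{align*}
U=\one\{b(y)>u\},\qquad q_k=\E[U|\F_k],
\end{align*}
and define $V_k$ and $\Delta_k$ from this martingale. All these quantities are jointly measurable in $(y,u)$ and the data, because the prior is finite.

Fix $k<K$. Given $\F_k$, let $(b',S')$ be an independent copy of $(b,S_{k+1})$, and put $U'=\one\{b'(y)>u\}$ and $q'_{k+1}=\E[U'|\F_k,S']$. Conditional independence gives
\begin{align*}
\E\big[\,|U-U'|\ \big|\ \F_k\big]=V_k,\qquad
\E[U-U'\,|\,\F_k,S_{k+1},S']=q_{k+1}-q'_{k+1}.
\end{align*}
For any learner $h$, the second identity implies $\E[h(S_{k+1},S',y)(U-U')]\le\E\Delta_k$. Moreover, $\int_0^\infty(U-U')\,du=b(y)-b'(y)$ and $\int_0^\infty|U-U'|\,du=|b(y)-b'(y)|$. Thus
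\begin{align}
\iint\E V_k\,du\,d\nu=\E\|b-b'\|_1,\qquad
\iint\E\Delta_k\,du\,d\nu\ge\E\int h(S_{k+1},S',\cdot)\,(b-b')\,d\nu .
\label{eq_key}
\end{align}
Given $(\F_k,b,b')$, the samples $S_{k+1}$ and $S'$ form a training set for the pair $(b,b')$. Subtracting the two relations in (\ref{eq_key}) and taking the infimum over $h$, we obtain
\begin{align}
\iint\E[V_k-\Delta_k]\,du\,d\nu\le4D(n).
\label{eq_def}
\end{align}
The integrand is nonnegative, so (\ref{eq_def}) remains true on the region $\{u<w(y)\}$.

Finally, $b\wedge w=\int_0^wU\,du$, $\hat b=\int_0^wq_K\,du$ and $\E|U-q_K|=\E V_K$. Hence
\begin{align}
\E\|\hat b-b\wedge w\|_1\le\int\!\!\int_0^{w(y)}\E V_K\,du\,d\nu(y).
\label{eq_post}
\end{align}
We bound the right side by integrating (\ref{eq_mart}) and using (\ref{eq_def}). The triangle inequality concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_main}]
By Lemma \ref{l_bayes} with $w=M$, every finitely supported prior has an estimator with values in $[0,M]$ whose Bayes risk is at most the right side of (\ref{eq_main}). The minimax theorem, in the form of Lemma \ref{l_minimax}(a) in the appendix, gives (\ref{eq_main}). For the last statement, take $\gamma=1/10$.
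\end{proof}

The result also applies to the Hidden Markov Model with emission laws in $\B$, provided that the model allows independent uniform labels on two states. Suppose that an algorithm trained on $n$ labeled tokens has excess error at most $\delta$ per position on sequences of length $T$. From $n+T$ examples per class, we can simulate its training data and a test sequence that contains $y$ at a uniform position. So $D(n+T)\le\delta$, and Proposition \ref{p_main} bounds the cost of estimating the emission laws.

\subsection{Classifiers far from the Bayes one}

We call \emph{advantage} of a classifier the difference between $\frac12$ and its error. Estimation remains possible when a learner obtains only a fixed fraction of the Bayes advantage.

\begin{proposition}\label{p_weak}
Let the densities be bounded by $M$, and let $\alpha,\varepsilon\in(0,1)$ and $\delta\ge0$. Suppose that a learner with $n$ examples per class has advantage at least $\frac\alpha4\|b-b'\|_1-\delta$ for all $b,b'\in\B$. Then, for a universal constant $C$,
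\begin{align*}
G(Kn)\le\frac{11\delta}\alpha+\varepsilon
\qquad\text{for all }K\ge\frac C{\alpha^2}\log\frac{2M}{\alpha\varepsilon}\,\log\frac2\varepsilon .
\end{align*}
\end{proposition}

\begin{proof}
We keep the notation of the proof of Lemma \ref{l_bayes}, and set $v_k=\iint\E V_k\,du\,d\nu$. Only $u\le M$ contributes, the sequence $(v_k)$ is nonincreasing, and $v_0\le2$. By (\ref{eq_key}),
\begin{align*}
\alpha v_k-4\delta\le\iint\E\Delta_k\,du\,d\nu .
\end{align*}
Since $\gamma_k\le1$ and $\gamma_k\le\alpha/4+\gamma_k^2/\alpha$, for any $\theta>0$ we have
\begin{align*}
\Delta_k\le\frac\alpha4V_k+\frac1\alpha\gamma_k^2V_k\one\{\Gamma_k<\theta\}+V_k\one\{\Gamma_k\ge\theta\}.
\end{align*}
For fixed $s\ge0$, the events $\{\Gamma_k\le s<\Gamma_{k+1}\}$ are disjoint, and the $k$th belongs to $\F_k$. Optional stopping gives $\sum_k\E[V_k\one\{\Gamma_k\le s<\Gamma_{k+1}\}]\le V_0$. Integrating over $s\in[0,\theta+1]$ yields
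\begin{align*}
\sum_k\E\big[\gamma_k^2V_k\one\{\Gamma_k<\theta\}\big]\le(\theta+1)V_0 .
\end{align*}
We combine these three displays with (\ref{eq_tail}), and average over $k<K_0$:
\begin{align*}
\frac{3\alpha}4\,v_{K_0}\le4\delta+\frac{\theta+1}{\alpha K_0}\,v_0+\frac M2e^{-\theta/4}.
\end{align*}
With $\theta=4\log\frac{3M}{\alpha\varepsilon}$ and $K_0=\lceil8(\theta+1)/(3\alpha^2)\rceil$, this gives $v_{K_0}\le\frac12v_0+\frac{16\delta}{3\alpha}+\frac\varepsilon4$.

This holds for every finitely supported prior. Applying it to the posterior after $jK_0$ samples and taking expectations gives the same relation between $v_{(j+1)K_0}$ and $v_{jK_0}$. For $j=\lceil\log_2(4/\varepsilon)\rceil$, it follows that $v_{jK_0}\le11\delta/\alpha+\varepsilon$. We conclude with (\ref{eq_post}) and Lemma \ref{l_minimax}(a).
\end{proof}

By (\ref{eq_plug}), a weak discriminative learner can thus be replaced by a generative classifier with excess error $O(\delta/\alpha+\varepsilon)$. Unlike in classical boosting, the weak learner is only assumed to work on the laws of the model.

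\section{The Naive Bayes: a gain at most polylogarithmic in the number of features}

\subsection{Naive Bayes with arbitrary features}

For each $t\in\{1,\dots,T\}$, let $\B^{(t)}$ be any model on $(\Omega_t,\nu_t)$ with densities bounded by $M$. The Naive Bayes is the model
\begin{align*}
\B=\Big\{\,y_{1:T}\mapsto\prod_{t=1}^Tb^{(t)}(y_t)\ :\ b^{(t)}\in\B^{(t)}\text{ for each }t\Big\}.
\end{align*}
Its densities are bounded by $M^T$, so Proposition \ref{p_main} allows a gain of order $T\log M$. We will show that the gain is much smaller.

For $J\subset\{1,\dots,T\}$, let $\B_J$ be the Naive Bayes on the features in $J$, with risks $D_J$ and $G_J$. We have
\begin{align}
D_J(n)\le D(n).
\label{eq_sub}
\end{align}
Indeed, a learner for $\B_J$ can simulate the other features with a fixed law common to both classes, and this does not change the Bayes error.

We also need a measure of accuracy that behaves well under products. With the inner product of $L^2$, let
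\begin{align*}
A_J(m)=\sup_g\ \inf_{b\in\B_J}\ \E\big\langle g(S,\cdot),\sqrt b\,\big\rangle,
\qquad r_t(m)=1-A_{\{t\}}(m)\in[0,1].
\end{align*}
Here $S$ has size $m\ge0$, and $g\ge0$ is measurable with $\|g(S,\cdot)\|_2\le1$. Requiring $\|g(S,\cdot)\|_2=1$ gives the same value.

\begin{lemma}\label{l_aff}
For all $J$ and $m$, we have $1-G_J(m)\le A_J(m)\le\prod_{t\in J}(1-r_t(m))$.
\end{lemma}

\begin{proof}
Given an estimator $\hat b$, let $g=\sqrt{\hat b}/\|\sqrt{\hat b}\|_2$, with $g=1$ if this norm is zero or infinite. The squared distance from $\sqrt b$ to the line spanned by $g$ is $1-\langle g,\sqrt b\rangle^2$. Therefore
\begin{align*}
1-\langle g,\sqrt b\rangle\le1-\langle g,\sqrt b\rangle^2\le\big\|\sqrt{\hat b}-\sqrt b\big\|_2^2\le\|\hat b-b\|_1 ,
\end{align*}
which proves the first inequality.

For the second, draw the $b^{(t)}$ independently from finitely supported priors, and let $S^{(t)}$ be the sample of feature $t$. The pairs $(b^{(t)},S^{(t)})$ are independent, so
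\begin{align*}
A_J(m)\le\E\big\|\E[\sqrt b\,|S]\big\|_2=\prod_{t\in J}\E\big\|\E\big[\sqrt{b^{(t)}}\,\big|S^{(t)}\big]\big\|_2 .
\end{align*}
By Lemma \ref{l_minimax}(b), the infimum of the $t$th factor over its prior is $1-r_t(m)$.
\end{proof}

\subsection{Generative and discriminative risks of the Naive Bayes}

\begin{proposition}\label{p_nb}
There is a universal constant $C$ such that, for every Naive Bayes as above, every $n\ge1$ with $D(n)\le1/25$ and every $\varepsilon\in(0,1)$,
\begin{align*}
G(Kn)\le5D(n)+\varepsilon\qquad\text{for all }K\ge C\log(2MT)\log(2T/\varepsilon).
\end{align*}
\end{proposition}

\begin{proof}
We first treat a group of features that is already roughly estimated, and then reduce to that case.

\emph{Step 1.} We claim that for each $\eta\in(0,1)$ there is an integer $K_\eta=O(\log(2MT)\log(2/\eta))$ such that, for all $J$ and $m$,
\begin{align}
\sum_{t\in J}r_t(m)\le2\quad\Longrightarrow\quad G_J(m+K_\eta n)\le5D(n)+\eta .
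\label{eq_step}
\end{align}

For $t\in J$, use the first $m$ values of feature $t$ to form $g_t\ge0$ with $\|g_t\|_2=1$, in such a way that $a_t=1-\langle g_t,\sqrt{b^{(t)}}\rangle$ satisfies $\E a_t\le r_t(m)+1/T$ for every $b^{(t)}\in\B^{(t)}$. Fix $b\in\B_J$, draw an independent $y$ from $b$, and set
\begin{align*}
f_t=g_t^2+\frac1T,\qquad
R_t=\frac{b^{(t)}(y_t)}{f_t(y_t)},\qquad
\rho_t=1-R_t^{-1/2},\qquad
\kappa=\frac1{2+\log(MT)}\le\frac12 .
\end{align*}
Almost surely, $0<R_t\le MT$. We have
\begin{align}
R_t^\kappa\le1+2\kappa\rho_t+8\rho_t^2 .
\label{eq_taylor}
\end{align}
For $\rho_t\le\frac12$, this is Taylor's formula for $(1-\rho)^{-2\kappa}$, whose second derivative is at most $16$ on $(-\infty,\frac12]$. For $\rho_t>\frac12$, the left side is at most $(MT)^\kappa\le e$ and the right side is at least $3$.

Given the first $m$ observations,
\begin{align*}
\E\rho_t=1-\big\langle\sqrt{f_t},\sqrt{b^{(t)}}\big\rangle\le a_t,\qquad
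\E\rho_t^2\le\big\|\sqrt{f_t}-\sqrt{b^{(t)}}\big\|_2^2\le2a_t+\frac1T .
\end{align*}
Taking full expectations in (\ref{eq_taylor}) therefore gives $\E R_t^\kappa\le1+17r_t(m)+25/T$. The $R_t$ are independent, so $\E\prod_{t\in J}R_t^\kappa\le e^{59}$.

Let $W=(2e^{59}/\eta)^{1/\kappa}$ and $w(y)=W\prod_{t\in J}f_t(y_t)$. Then $\|w\|_1\le eW$ and, by Markov's inequality,
\begin{align*}
\E\|(b-w)_+\|_1\le\PP\big(b(y)>w(y)\big)\le e^{59}W^{-\kappa}=\eta/2 .
\end{align*}

Now take any finitely supported prior on $\B_J$, and condition on the first $m$ observations. The function $w$ is then fixed. We apply Lemma \ref{l_bayes} to the posterior, with $\gamma=1/10$ and $K$ further samples of size $n$. After averaging and using (\ref{eq_sub}), we obtain an estimator with values in $[0,M^T]$ and Bayes risk at most
\begin{align*}
5D(n)+\frac{eW}2e^{-K/4000}+\frac\eta2 .
\end{align*}
Lemma \ref{l_minimax}(a) gives (\ref{eq_step}) with $K_\eta=\lceil4000\log(eW/\eta)\rceil$.

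\emph{Step 2.} Let $\sigma(m)=\sum_{t=1}^Tr_t(m)$, and suppose that $\sigma(m)>2$. Go through the features in order, closing a group as soon as its sum of $r_t(m)$ reaches $1$. Each group has sum at most $2$, and there are at most $\sigma(m)+1\le\frac32\sigma(m)$ groups.

Let $m'=m+K_{1/20}\,n$. For each group $J$, (\ref{eq_step}) gives $G_J(m')\le\frac15+\frac1{20}=\frac14$. By Lemma \ref{l_aff},
\begin{align*}
\sum_{t\in J}r_t(m')\le\log\frac43<\frac13 .
\end{align*}
Summing over the groups, we get $\sigma(m')\le\sigma(m)/2$.

Since $\sigma(0)\le T$, some $m\le\lceil\log_2T\rceil K_{1/20}\,n$ satisfies $\sigma(m)\le2$. A last use of (\ref{eq_step}), with all the features and $\eta=\varepsilon$, ends the proof.
\end{proof}

\section{The homogeneous Naive Bayes: a model with the largest possible gain}

\subsection{A gain proportional to the length of the text}

In the homogeneous Naive Bayes, an observation is a text $y_{1:T}$ of independent tokens with a common density $b$. This density ranges over a set of densities bounded by $M$. The positions now share their parameter, so Proposition \ref{p_nb} does not apply. Proposition \ref{p_main} bounds the gain by $O(T\log M+\log(1/\varepsilon))$. We show that the order $T\log M$ is attained. Sample sizes count texts.

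\begin{proposition}\label{p_hom}
Let $\delta\in(0,1/3]$ and $c_\delta=\lceil1024\log^2(1/\delta)\rceil$. For all integers $T,s\ge1$ and $d\ge2$, there is a homogeneous Naive Bayes on a finite vocabulary, with $M=2^d$, such that
\begin{align*}
D(c_\delta s)\le\delta\qquad\text{and}\qquad G(m)\ge\frac18\quad\text{for all }m\le\frac{sTd}4 .
\end{align*}
The first bound is achieved by a classifier of the form (\ref{eq_dis}).
\end{proposition}

Thus, for any constant $C'$, an inequality $G(Kn)\le C'D(n)+1/16$ valid in all these models requires $K$ of order at least $T\log M$. The case $T=1$ shows that $\log M$ is necessary in Propositions \ref{p_main} and \ref{p_nb}.

The construction uses isotropic subspaces over the two-element field. Membership in such a subspace can be tested with far fewer samples than are needed to learn it. A similar gap is known for stabilizer states in quantum information \cite{gnw}.

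\begin{proof}
\emph{The model.} Let $r=8sT^2$. There are $Q=2^{d(d+1)/2}$ symmetric $d\times d$ matrices over $\mathbb F_2$. Consider words $A=(A_1,\dots,A_r)$ of such matrices. A Hamming ball of radius $r/2$ contains at most $2^rQ^{r/2}$ words. A greedy choice therefore gives a set $\mathcal C$ of words, any two of which differ in at least $r/2$ positions, with
\begin{align}
\log_2|\mathcal C|\ge\frac r2\Big(\frac{d(d+1)}2-2\Big)\ge\frac{rd^2}8 .
\label{eq_code}
\end{align}
The vocabulary is $\{1,\dots,r\}\times\mathbb F_2^d\times\mathbb F_2^d$, with the uniform measure. For $A\in\mathcal C$, a token is $(j,z,A_jz)$, where $j$ and $z$ are independent and uniform. Its density takes the values $0$ and $2^d$.

Call a token $(j,z,v)$ \emph{foreign} to $A$ if $v\ne A_jz$. A token drawn from $A'\ne A$ is foreign to $A$ with probability at least $1/4$. Indeed, $A'_j\ne A_j$ with probability at least $1/2$, and then $A'_jz\ne A_jz$ with probability at least $1/2$.

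\emph{Estimation.} By the last remark, the laws of the texts are at mutual $L^1$ distance at least $1/2$. Let $A$ be uniform on $\mathcal C$. Each token has Kullback--Leibler divergence $d$ bits from the uniform law. So $m\le sTd/4$ texts carry at most $mTd\le rd^2/32$ bits of information on $A$. Also $1\le rd^2/32$. By Fano's inequality and (\ref{eq_code}), every guess of $A$ is wrong with probability at least $1/2$. The guess whose law is closest to an estimator can be wrong only if that estimator has loss at least $1/4$. Hence $G(m)\ge1/8$.

\emph{Classification.} Say that $(j,z,v)$ and $(j',z',v')$ \emph{conflict} if $j=j'$ and $z\cdot v'\ne z'\cdot v$. Set $L_y(1)=0$ if the token $y$ conflicts with a training token of class $\lambda_1$, and $L_y(1)=1/2$ otherwise. Set $L_y(2)=1-L_y(1)$. With ties broken in favor of $\lambda_1$, formula (\ref{eq_dis}) answers $\lambda_2$ exactly when some token of the text has such a conflict.

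Let $A$ and $A'$ be the words of $\lambda_1$ and $\lambda_2$. If $A=A'$, the excess error is zero, so we assume $A\ne A'$. The two laws are uniform on sets of equal size. Hence the rule that answers $\lambda_2$ exactly when the text contains a token foreign to $A$ is a Bayes rule.

Since $A_j$ is symmetric, $(j,z,v)$ conflicts with $(j,z',A_jz')$ if and only if
\begin{align*}
z'\cdot(v+A_jz)=1 .
\end{align*}
This never happens if $(j,z,v)$ is not foreign. It happens for half of the vectors $z'$ if it is foreign. Our rule therefore differs from the Bayes rule only on texts of class $\lambda_2$ that have a foreign token but no conflict.

For a text of class $\lambda_2$, let $\ell$ be the number of distinct indices $j$ among its foreign tokens. Given the text, each of the $c_\delta sT$ training tokens of class $\lambda_1$ independently creates a conflict with probability at least $\ell/(2r)$. So the excess error is at most
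\begin{align}
\frac12\,\E\Big[\one\{\ell\ge1\}\exp\Big(-\frac{c_\delta\,\ell}{16T}\Big)\Big].
\label{eq_conf}
\end{align}
If $T\le64\log(1/\delta)$, this is at most $\delta/2$. Suppose now that $T>64\log(1/\delta)$. Whatever the preceding tokens, at least $r/2-T\ge r/4$ indices with $A_j\ne A'_j$ are still unused. So each token increases $\ell$ with conditional probability at least $1/8$. Chernoff's bound gives $\PP(\ell<T/16)\le e^{-T/64}\le\delta$. Then (\ref{eq_conf}) is at most $\frac12(\delta+e^{-c_\delta/256})\le\delta$.
\end{proof}

\subsection{Necessity of the other terms}

\begin{proposition}\label{p_sharp}
\leavevmode
\begin{enumerate}
\item[(i)] There is a model with $M=2$ such that $D(n)\le1/4$ and $G(n)=1$ for all $n$.
\item[(ii)] For each $d\ge2$ and $\eta=2^{-d}$, there is a model with $M=2$ such that $D(n)\le\eta e^{-n\eta/16}$ for all $n$, and $G(m)\ge\eta/8$ for $m\le d/(4\eta)$.
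\item[(iii)] For each $T$, there is a Naive Bayes as in Section 3, with $M=2$, such that $D(n)\le2^{-n}$ for all $n$, and $G(m)\ge1/4$ for $m\le\log_2T$.
\item[(iv)] There is a model on a countable set such that $D(n)\le e^{-n/16}$ and $G(n)\ge1/8$ for all $n$.
\end{enumerate}
\end{proposition}

By (i), the constant $4$ in (\ref{eq_main}) cannot be lowered. By (ii), with $\varepsilon=\eta/16$ and $n$ a large constant times $1/\eta$, the term $\log(1/\varepsilon)$ is necessary. By (iii), the factor in Proposition \ref{p_nb} must grow at least like $\log T$. By (iv), some control of the tails of the densities is needed.

\begin{proof}
(i) Let $\B=\{1+\xi_j:j\ge1\}$, where the $\xi_j$ are the Rademacher functions on $[0,1]$. The learner $h=0$ has excess error at most $1/4$, and $\hat b=0$ has loss $1$. Clipping an estimator to $[0,2]$ does not increase its loss, which then equals $1-\langle\hat b,\xi_j\rangle$. By Bessel's inequality, $\langle\hat b,\xi_j\rangle\to0$ as $j\to\infty$, for each sample. The density of the sample is at most $2^n$, so the risk tends to $1$ by dominated convergence.

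(ii) Take the model of Proposition \ref{p_hom} with $T=s=1$, so that $r=8$. Replace each token, with probability $1-\eta$, by a blank symbol that conflicts with nothing. Let $\nu$ give mass $1/2$ to the blank and spread the rest uniformly. The densities are then at most $2$. A test token is foreign with probability at most $\eta$, and each training token then conflicts with it with probability $\eta/16$. This bounds $D$. In the lower bound on $G$, the distances and the bound on the information per token are both multiplied by $\eta$.

(iii) Let feature $t$ be $(z_t,a_tz_t)\in\{0,1\}^2$, where $z_t$ is uniform and $a_t\in\{0,1\}$ is the parameter. Answer $\lambda_2$ when the observation contradicts a value $a_t$ revealed by the sample of $\lambda_1$. An observation outside the support of $\lambda_1$ is missed with probability at most $2^{-n}$, which bounds $D$. Now draw the $a_t$ independently and uniformly, and let $m\le\log_2T$. With probability $1-(1-2^{-m})^T\ge1/2$, some $z_t$ is zero in all $m$ observations. This $a_t$ is then still uniform, given the data and the other parameters. Changing it moves the law by $1$ in $L^1$, so the conditional expected loss is at least $1/2$.

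(iv) Take the union over $d\ge2$ of the models of Proposition \ref{p_hom} with $T=s=1$, on disjoint vocabularies, and any $\nu$ of full support. Declare that tokens from different vocabularies conflict. A foreign token conflicts with each training token with probability at least $1/16$, which bounds $D$. For $G(n)$, use a submodel with $d\ge4n$.
\end{proof}

\section{Conclusion}

A generative model can compute its classifier without the observations' law, as \cite{amp,amp2} show. We have shown that the data needed to learn that classifier nearly suffice to learn the law. The largest possible saving has order $\log(M/\varepsilon)$. It is polylogarithmic in the number of features for the Naive Bayes, and it can be linear in the length of the text for the homogeneous Naive Bayes.

These results assume that each class may have any law in $\B$, and this locates the source of larger savings. In the Logistic Regression with a free observations' law, the classes share an unknown base measure. The decision can be learned although that measure cannot. More generally, suppose that both classes range over $\B_\varphi$ for a common unknown $\varphi$. Proposition \ref{p_main} then applies to each $\B_\varphi$, so a discriminative learner still needs, up to the same factor, enough data to estimate the laws when $\varphi$ is known.

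Two questions remain. The first is whether the largest gain of the Naive Bayes, for fixed $M$ and $\varepsilon$, is of order $\log T$, $\log^2T$, or in between. The second is whether Proposition \ref{p_nb} extends to Bayesian networks with an arbitrary family of conditional laws at each node.

\section*{Appendix}

We use the following form of the minimax theorem \cite{fan}. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $P$ be a convex set. Let $F:X\times P\to\mathbb R$ be convex and lower semicontinuous in its first argument, and affine in its second. Then $\min_X\sup_PF=\sup_P\min_XF$.

\begin{lemma}\label{l_minimax}
Let $\B$ be a model, let $P$ be the set of finitely supported priors on $\B$, and let $S$ be a sample of size $m$.
\begin{enumerate}
\item[(a)] Let $H<\infty$. If every prior in $P$ has an estimator with values in $[0,H]$ and Bayes $L^1$ risk at most $c$, then $G(m)\le c$.
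\item[(b)] If the densities are bounded, then
\begin{align*}
\sup_g\ \inf_{b\in\B}\ \E\big\langle g(S,\cdot),\sqrt b\,\big\rangle=\inf_P\ \E\big\|\E[\sqrt b\,|S]\big\|_2 ,
\end{align*}
where $g\ge0$ is measurable and $\|g(S,\cdot)\|_2\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the Hilbert space $L^2(\nu^{\otimes(m+1)})$ with its weak topology. Closed bounded convex sets are compact for this topology.

(a) Let $X$ be the set of functions with values in $[0,H]$. For each $b$, the risk
\begin{align*}
\hat b\ \mapsto\ \iint b^{\otimes m}(S)\,|\hat b(S,y)-b(y)|\,d\nu^{\otimes m}(S)\,d\nu(y)
\end{align*}
is convex. By dominated convergence it is norm continuous on $X$, and hence weakly lower semicontinuous. We apply the theorem to the Bayes risk.

(b) Let $X$ be the set of admissible $g$, up to null sets. It is closed, bounded and convex. For each $b$, the map $g\mapsto\E\langle g(S,\cdot),\sqrt b\rangle$ is linear and continuous, so the theorem applies to minus its prior average. For a fixed prior, this average equals $\E\langle g(S,\cdot),\E[\sqrt b\,|S]\rangle$. By the Cauchy--Schwarz inequality, its maximum over $X$ is $\E\|\E[\sqrt b\,|S]\|_2$.
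\end{proof}

\end{document}
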